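# Estimating Sum with Arbitrary Weight Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to estimate the sum of $n$ variables when a variable can be sampled with probability proportional to any function of its value. Motwani, Panigrahy and Xu proved that $\Omega(\sqrt[3]{n})$ samples are needed if the functions do not depend on $n$. We drop this assumption and allow arbitrary, even random, functions chosen before the samples are seen. For values in $[1,U]$ and relative error $\epsilon$, let $\Lambda=\ln n\cdot\ln(1+\ln U/\ln n)$. We show that the optimal number of samples is $\Theta(\Lambda/\epsilon^2)$ until this quantity approaches $n^{1/3}/\epsilon^{4/3}$, and that it is $\Theta(n^{1/3}/\epsilon^{4/3})$ for unbounded values. With only $k$ distinct functions, $\Lambda/\ln n\le k\le\Lambda$, the first bound becomes $\Theta(k/\epsilon^2)\cdot e^{\Theta(\Lambda/k)}$. The upper bounds come from known methods, chiefly simulated annealing. Our main contribution is the lower bound against all weight functions, which rests on an inequality for records of a marked Poisson process.

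## 1 Introduction

We consider estimating the sum of $n$ variables from few samples. Uniform sampling can miss the variables that carry most of the sum. Motwani, Panigrahy and Xu [11] therefore studied *general weighted sampling*, in which a variable of value $x$ is drawn with probability proportional to $f(x)$. They showed that $f(x)=1$ and $f(x)=x$ together give an estimator with $\tilde O(\sqrt[3]{n})$ samples. They also proved an $\Omega(\sqrt[3]{n})$ lower bound, and concluded that other weight functions are not worth pursuing.

That lower bound assumes that $f$ does not depend on $n$, although the estimator knows $n$. The assumption matters. The hard inputs have $n^{2/3}$ or $3n^{2/3}$ ones and are otherwise zero, and the function $f(x)=1+n^{1/3}x$ distinguishes them with a constant number of samples. In this paper we ask what can be achieved when the weight functions are designed freely.

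The answer depends on the range $[1,U]$ of the values. For constant accuracy, the optimal number of samples is $\Theta(\log n)$ when $U=n^{\Theta(1)}$, and $\Theta(\log^2 n)$ when the values have $n^{\Theta(1)}$ bits. In both cases the powers $f(x)=x^\beta$ are optimal among all weight functions. When the range is unbounded, the cube root bound holds with no assumption on the form of the functions.

These results concern functions chosen before sampling begins. Some such restriction is necessary: after seeing one linear weighted sample, an estimator can finish with $O(\log n)$ samples on any input.

### 1.1 Applications

A Metropolis chain can target the distribution proportional to $f(x_i)$ without knowing its normalizing constant. Each function needs its own chain, and chains that run independently in parallel must be specified in advance. This is why we count both samples and distinct functions, and why we consider a single round.

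One such application is estimating a partition function $\sum_i e^{-\beta E_i}$. Sampling with a power of $x_i=e^{-\beta E_i}$ amounts to changing the temperature. Umbrella sampling [13] and multicanonical sampling [3] use other functions of the energy. Consider systems with $n$ states, integer energies in $\{0,\dots,h\}$ where $16\le h\le n$, and unknown ground energy. Our lower bound shows that at $\beta=\ln n$, any collection of such ensembles fixed in advance needs $\Omega(\log n\log h/\epsilon^2)$ exact samples in the worst case. Changing the temperature already attains this.

### 1.2 Related Work

Beretta and Tětek [2] sharpened the bounds of [11]. For known $n$ and $\epsilon\ge n^{-1/2}$, they showed that the complexity with uniform and linear weighted sampling is $\Theta(n^{1/3}/\epsilon^{4/3})$. Bhattacharya, Mondal and Pradhan [5] gave instance-dependent bounds for linear weighted sampling.

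The closest work is on partition functions. Bezáková et al. [4] used a non-adaptive temperature schedule of the kind in Section 3. Štefankovič, Vempala and Vigoda [12] proved a lower bound on the length of such schedules, and Kolmogorov [9] proved one on the number of samples. Let $q$ bound the logarithm of the partition ratio and let $h$ bound the energy. Harris et al. [8] gave a non-adaptive algorithm with $O(q\log^2h/\epsilon^2)$ samples. Guo et al. [7] improved this to $O(q\log h/\epsilon^2)$ and showed optimality over a broad range of parameters.

Theorem 1 below is a version of that upper bound for our setting, and we claim no novelty for it. The lower bounds in these papers concern samples from Gibbs distributions, that is, power weight functions. Ours cover all weight functions, and they allow the estimator to recognize repeated samples.

Two ingredients of our proof have appeared elsewhere. Acharya, Canonne and Kamath [1] hide a scale by choosing its logarithm at random. Telescoping a potential over dyadic intervals of random length is used in prediction, for example by Drucker [6].

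## 2 Definitions and Summary of Results

As in [11], the variables $x_1,\dots,x_n$ are called *buckets*, their values are called *sizes*, and $S=\sum_i x_i$. Unless stated otherwise, sizes lie in $[1,U]$, and $n\ge3$ and $U>1$ are known.

A *weight function* is any non-negative function $f$ of the size. A sample with $f$ returns the label and size of bucket $i$ with probability $f(x_i)/\sum_j f(x_j)$. It returns nothing if the denominator is zero. An $(\epsilon,\delta)$-*estimator* outputs a number in $[(1-\epsilon)S,(1+\epsilon)S]$ with probability at least $1-\delta$ on every input.

A *non-adaptive* estimator uses $n,U,\epsilon$ and its coins to choose weight functions $f_j$ and integers $t_j\ge1$. It then receives $t_j$ independent samples with each $f_j$. Its complexity is the largest possible value of $\sum_j t_j$. Let $T^*$ be the least complexity of a non-adaptive $(\epsilon,1/3)$-estimator, and let $T^*_k$ be the least complexity with at most $k$ functions.

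An estimator that switches adaptively among $k$ functions fixed in advance can be made non-adaptive at a factor $k$ in cost. In particular, [2] gives $T^*\le T_2^*=O(n^{1/3}/\epsilon^{4/3})$.

Throughout we write
$$\lambda=\ln\Big(1+\frac{\ln U}{\ln n}\Big),\qquad \Lambda=\lambda\ln n,\qquad \nu=\epsilon^2n .$$
Note that $\Lambda\le\ln U$. In the following table and in Theorems 3–5, $\gamma\in(0,1/3)$ is fixed, $n$ and $U$ exceed suitable constants, and $n^{-1/4}\le\epsilon\le c_0$ for an absolute constant $c_0>0$. Hidden constants may depend on $\gamma$.

| Range of sizes | Number of functions | Number of samples |
|---|---|---|
| $\lambda\le\nu^{1/3-\gamma}$ | unrestricted | $\Theta(\Lambda/\epsilon^2)$ |
| $\lambda\le\nu^{1/3-\gamma}$ | $\lambda\le k\le\Lambda$ | $\Theta(k/\epsilon^2)\cdot e^{\Theta(\Lambda/k)}$ |
| $\lambda\ge\nu^{1/3}$ | unrestricted | $\Theta(n^{1/3}/\epsilon^{4/3})$ |

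Section 3 gives the remaining upper bounds. Section 4 proves the lower bounds, which hold even for integer sizes. It also shows that, for $\lambda=n^{o(1)}$, about $\lambda$ functions are needed to improve on the cube root by a power of $n$.

In the window $\nu^{1/3-\gamma}<\lambda<\nu^{1/3}$, where $U$ is doubly exponential in a power of $n$, our bounds determine $T^*$ only up to a factor $O(\log n)$.

## 3 An $O(\Lambda/\epsilon^2)$ Estimator using Power Weighted Sampling

Let $Z(\beta)=\sum_i x_i^\beta$, so that $Z(0)=n$ is known and $Z(1)=S$. The annealing method writes $S/n$ as a product of ratios $Z(\beta_j)/Z(\beta_{j-1})$ and estimates each ratio by sampling.

**PowerEst**$(n,U,k,\epsilon,\delta)$

1. Let $\rho=e^{\lambda/k}$, $\beta_j=(\rho^j-1)\ln n/\ln U$ and $\Delta_j=\beta_j-\beta_{j-1}$.
2. For $j=1,\dots,k$, draw a size $X_j$ with the weight function $x^{\beta_{j-1}}$. Let $Y=n\prod_j X_j^{\Delta_j}$.
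3. Output the average of $\lceil(e^{4\Lambda/k}-1)/(\delta\epsilon^2)\rceil$ independent copies of $Y$.

**Theorem 1.** *For $k\ge\lambda$, PowerEst is an $(\epsilon,\delta)$-estimator. Hence $T_k^*=O(ke^{4\Lambda/k}/\epsilon^2)$, and $k=\lceil\Lambda\rceil$ gives $T^*=O(\lceil\Lambda\rceil/\epsilon^2)$.*

*Proof.* We have $\beta_0=0$, $\beta_k=1$ and $E[X_j^t]=Z(\beta_{j-1}+t)/Z(\beta_{j-1})$. Therefore $E[Y]=S$. The function $z=\ln Z$ is convex, and
$$\ln\frac{E[Y^2]}{S^2}=\sum_{j=1}^k\big(z(\beta_j+\Delta_j)-2z(\beta_j)+z(\beta_j-\Delta_j)\big)
=\int\sum_{j=1}^k(\Delta_j-|\beta-\beta_j|)_+\,z''(\beta)\,d\beta .$$
The $\Delta_j$ increase with $j$. So the integrand vanishes outside $[0,\beta_{k+1}]$, and on $[\beta_j,\beta_{j+1}]$ only terms $j$ and $j+1$ of the inner sum can be nonzero. They add up to at most
$$\Delta_{j+1}=(\rho-1)\Big(\beta_j+\frac{\ln n}{\ln U}\Big)\le(\rho-1)\Big(\beta+\frac{\ln n}{\ln U}\Big).$$

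For every $b>0$ we have $\int_0^b z''\le\ln U$, because $0\le z'\le\ln U$. We also have
$$\int_0^b\beta z''(\beta)\,d\beta=\ln n-\big(z(b)-bz'(b)\big)\le\ln n,$$
because $z(b)-bz'(b)$ is the entropy of the distribution $x_i^b/Z(b)$. Thus $\ln(E[Y^2]/S^2)\le2(\rho-1)\ln n\le4\Lambda/k$, where the last step uses $\lambda/k\le1$. Chebyshev's inequality completes the proof. □

Empty buckets can be handled by treating their size as $\epsilon/(3n)$ and rescaling, which replaces $U$ by $3nU/\epsilon$. One linear weighted sample detects the case $S=0$. A similar truncation shows what adaptivity gives.

**Theorem 2.** *For arbitrary non-negative sizes, there is an $(\epsilon,1/3)$-estimator that takes one linear weighted sample followed by $O(\log(n/\epsilon)/\epsilon^2)$ non-adaptive samples.*

*Proof.* If the first sample returns nothing, output $0$. Otherwise let $y$ be its size. Buckets smaller than $S/(10n)$ carry at most a tenth of the sum, so $y\le S\le10ny$ with probability at least $9/10$.

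In that case, moving each size to the nearest point of $[\epsilon y/(3n),10ny]$ gives a sum between $S$ and $(1+\epsilon/3)S$. Powers of the truncated size are weight functions. Rescale, and apply Theorem 1 with range $30n^2/\epsilon$, error $\epsilon/3$ and $\delta=1/5$. □

## 4 Lower Bounds

In our hard inputs, one *top group* of buckets carries most of the sum, and the estimator must learn how many buckets it contains. Unless buckets repeat, a weight function helps only if it is *balanced*: its samples must fall both inside and outside the top group with noticeable probability.

Inputs with two sizes cannot force any dependence on $U$ in this way. Choose a random power of two $m\le n$, and give each possible size weight $1$ or $m$ by a fair coin. This balances any two groups with probability $\Omega(1/\log n)$, wherever their sizes lie.

We therefore place many decoy sizes below the top size, at a random scale. To be balanced, a function must then favor the top size over every decoy, but only by a limited margin. We first show that no function does this at many scales.

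### 4.1 Records with a Limited Margin

Fix an integer $d\ge2$. For an interval $I$, let $I^-$ and $I^+$ be its left and right halves. A random *configuration* $(u_0;u_1,\dots,u_r)$ is generated as follows.

1. Choose $\ell$ uniformly from $\{0,\dots,d-1\}$. Choose $I$ uniformly from the dyadic subintervals of $[0,1)$ of length $2^{-\ell}$.
2. Choose $u_0$ uniformly from $I^+$.
3. Let $u_1,\dots,u_r$ be the points of a Poisson process of rate $d/|I|$ on $\{u\in I:u<u_0\}$.

Suppose that each $u\in[0,1)$ is assigned, measurably, a distribution $\pi_u$ on $\mathbb R\cup\{-\infty\}$. Give the points independent *marks* $G_i\sim\pi_{u_i}$. The *margin* is
$$\Gamma=G_0-\max_{i\ge1}G_i$$
when both terms are finite. In all other cases, including $r=0$, set $\Gamma=\infty$.

**Lemma 1.** *For every choice of the $\pi_u$ and every $a>0$, we have $\Pr[a<\Gamma\le2a]\le84/d$.*

*Proof.* Fix $I$. Consider the marked Poisson process of rate $d/|I|$ on all of $I$, and discard the points with mark $-\infty$. Call a point *close* if it lies in $I^+$ and its mark exceeds the largest mark to its left by an amount in $(a,2a]$.

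The Mecke formula [10, Theorem 4.1] states that a Poisson process $\Pi$ with intensity measure $\sigma$ satisfies $E\sum_{v\in\Pi}F(v,\Pi)=\int E[F(v,\Pi\cup\{v\})]\,d\sigma(v)$ for measurable $F\ge0$. It gives
$$E[\text{number of close points}\mid I]=\frac d2\,\Pr[a<\Gamma\le2a\mid I].\tag{1}$$

Partition $\mathbb R$ into the *blocks* $[4aj,4a(j+1))$, $j\in\mathbb Z$, and form a second partition by shifting these by $2a$. Two numbers at distance at most $2a$ share a block in at least one partition. Fix either partition, and let $N$ count the close points whose mark shares a block with the largest mark to their left. We will show that $E[N]\le21$. By (1), this proves the lemma.

*Counting for a fixed interval.* For an interval $J$, let $p_j(J)$ be the average over $u\in J$ of the probability that $\pi_u$ assigns to block $j$. The numbers of points of $I^-$ and of $I^+$ with marks in block $j$ are Poisson with means $\mu_j^\pm=d\,p_j(I^\pm)/2$. All these numbers are independent.

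The marks of successive close points increase by more than $a$, and a point counted by $N$ has its mark more than $a$ above the bottom of its block. So each block contributes at most $3$ to $N$. If block $j$ contributes, then $I^-$ has no mark in a higher block, and one of the following holds:

- block $j$ is the highest block occupied by $I^-$, which is true of at most one block;
- block $j$ contains at least two marks from $I^+$.

Let $A_j$ be the probability that $I^-$ has no mark in a block higher than $j$. A Poisson variable of mean $\mu$ is at least $2$ with probability at most $(1-e^{-\mu})^2$. Hence
$$E[N\mid I]\le3+3\sum_jA_j(1-e^{-\mu_j^+})^2\le3+6\sum_jA_j(1-e^{-\mu_j^-})^2+6V(I),$$
where
$$V(I)=\sum_j\big(e^{-\mu_j^-}-e^{-\mu_j^+}\big)^2 .$$
The product $A_j(1-e^{-\mu_j^-})$ is the probability that $j$ is the highest block occupied by $I^-$. These products sum to at most $1$, so $E[N\mid I]\le9+6V(I)$.

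*Averaging over scales.* Define the potential
$$\Psi(J)=\sum_j\big(1-e^{-d\,p_j(J)}\big).$$
It lies in $[0,d]$, because $\sum_jp_j(J)\le1$. Since $d\,p_j(I)=\mu_j^-+\mu_j^+$ and $d\,p_j(I^\pm)=2\mu_j^\pm$, we have the identity
$$\Psi(I)-\frac{\Psi(I^-)+\Psi(I^+)}2=\frac{V(I)}2 .$$
Let $\psi_\ell$ be the average of $\Psi$ over the dyadic intervals of length $2^{-\ell}$. Then
$$E[V(I)]=\frac2d\sum_{\ell=0}^{d-1}(\psi_\ell-\psi_{\ell+1})\le2 .$$
Thus $E[N]\le21$. □

Call a configuration *good* if $1\le r\le4d$ and $u_0-u_i\ge4^{-d}$ for all $i\ge1$. Given $I$ and $u_0$, the mean of $r$ is between $d/2$ and $d$. So $\Pr[r=0]\le1/e$ and $\Pr[r>4d]\le1/4$. The distance condition fails with probability at most $d\,2^{d-1}4^{-d}\le1/4$. Therefore
$$\Pr[\text{the configuration is good}]\ge1/8.\tag{2}$$

### 4.2 Two Inputs That Are Hard to Distinguish

Fix a real number $M\ge4$ and an integer $R\ge5dM$ with $R^{4^d}\le U$. Let
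$$B=\frac n{5dM},\qquad s(u)=R^{\lfloor4^du\rfloor},\qquad s_i=s(u_i).$$
The $s_i$ are integers in $[1,U]$. In a good configuration, $s_i\le s_0/R$ for all $i\ge1$.

Given a good configuration and $m\in[4,M]$, we define two inputs. Both consist of groups $0,\dots,r$, and every bucket of group $i$ has size $s_i$. The number of buckets in group $0$ is
$$N_0=\Big\lceil\frac n{1+rm}\Big\rceil\ \text{ in the first input},\qquad N_0'=\lceil(1+12\epsilon)N_0\rceil\ \text{ in the second}.$$
The remaining buckets are dealt cyclically to groups $1,\dots,r$, giving counts $N_i$ and $N_i'\le N_i$. Labels are assigned by a uniformly random permutation.

For any configuration and weight function $f$, put $F_0=f(s_0)$ and $F_1=\sum_{i\ge1}f(s_i)$. The *balance* of $f$ is
$$H_f(m)=\frac{mF_0F_1}{(F_0+mF_1)^2},$$
taken to be $0$ if $F_0F_1=0$.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1/4]$ with the following property. Let $\epsilon\le c_0$ and $\epsilon^2B\ge1$. Suppose that a non-adaptive $(\epsilon,1/3)$-estimator has complexity $T$, where $\epsilon^2T^2\le c_0B$. Then for every good configuration and every $m\in[4,M]$,*
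$$E\Big[\sum_j\min\{1,\epsilon^2t_jH_{f_j}(m)\}\Big]\ge c_0,$$
*where the expectation is over the estimator's coins.*

*Proof.* We first compare the sums $S$ and $S'$ of the two inputs. Since $1+rm\le5dM\le R$, we have $n\le RN_0$. Hence $S\le N_0s_0+ns_0/R\le2N_0s_0$. The second input moves at least $12\epsilon N_0$ buckets into group $0$, and each gains at least $s_0/2$. So $S'\ge(1+3\epsilon)S$, and no output is correct for both inputs.

Next we estimate the group counts. Let $b=n/(1+rm)$, so that $\epsilon^{-2}\le B\le b\le n/5$. Then $|N_0-b|\le1$ and $|N_i-mb|\le2$ for $i\ge1$. If $c_0$ is small enough, it follows that $N_0'\le n/4$, that all $N_i$ and $N_i'$ are at least $B$, and that $N_i/N_0\in[m/2,2m]$ for $i\ge1$. Put
$$g_i=\ln\frac{N_i'}{N_i},\qquad g_*=\ln\frac{n-N_0'}{n-N_0}.$$
All these numbers are $O(\epsilon)$ in absolute value, and $|g_i-g_*|=O(1/B)$ for $i\ge1$. The hypotheses also give $T^2\le c_0B^2$, so $T\le B/2$.

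Now fix the coins, and tell the estimator the group of every sample. Because the labels are randomly permuted, its view can be generated from the sequence of groups and the pattern of repeated buckets, by a procedure that is the same for both inputs. We bound the Kullback–Leibler divergence of these data by the chain rule, one sample at a time.

*The group of a sample.* If $f$ vanishes at every $s_i$, both inputs return nothing. Otherwise the two distributions of the group are $p_i\propto N_if(s_i)$ and $p_i'\propto p_ie^{g_i}$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we get
$$KL(p\,\|\,p')=\ln E_p\big[e^{g-E_p[g]}\big]\le\operatorname{var}_p(g)=O\big(\epsilon^2p_0(1-p_0)+B^{-2}\big).$$
If $F_0F_1=0$, then $p_0(1-p_0)=0$. Otherwise $(1-p_0)/p_0$ is within a factor $2$ of $mF_1/F_0$. In both cases $p_0(1-p_0)\le2H_f(m)$.

*Repeats.* Suppose that the sample falls in group $i$, where $c\le T$ distinct buckets have been seen. It is a repeat with probability $c/N_i$ in the first input and $c/N_i'$ in the second. In both, a repeat is uniform among the $c$ buckets. The divergence is zero if $c=0$. Otherwise it is at most the chi-square divergence
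$$\frac{(c/N_i-c/N_i')^2}{(c/N_i')(1-c/N_i')}=O(\epsilon^2T/B).$$

Since $B^{-2}\le\epsilon^2T/B$, the total divergence is $O\big(\sum_j\epsilon^2t_jH_{f_j}(m)+\epsilon^2T^2/B\big)$. Let $\tau\le1$ be the total variation distance between the two views. Pinsker's inequality gives
$$\tau^2\le C\Big(\sum_j\min\{1,\epsilon^2t_jH_{f_j}(m)\}+c_0\Big),$$
where $C$ is an absolute constant independent of $c_0$. Correctness on both inputs implies $E[\tau]\ge1/3$, and so $E[\tau^2]\ge1/9$. Any sufficiently small $c_0\le1/(18C)$ therefore works. □

### 4.3 From Balance to Margins

To apply Lemma 1, we use the standard description of weighted sampling as a race between exponential variables. Given $f$, let $\pi_u$ be the distribution of $\ln(f(s(u))/\xi)$, where $\xi$ is exponential with mean $1$. Let $\Gamma_f$ be the resulting margin.

**Lemma 3.** *For every fixed configuration, every $m>0$ and every $w\ge0$,*
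$$\min\{1,wH_f(m)\}\le2\Pr\big[\,|\Gamma_f-\ln m|<\ln(1+w)\,\big],$$
*where the probability is over the marks.*

*Proof.* We may assume $F_0F_1>0$. Then $e^{-G_0}$ and $\min_{i\ge1}e^{-G_i}$ are independent exponentials of rates $F_0$ and $F_1$. Hence $\Pr[\Gamma_f>\ln\theta]=F_0/(F_0+\theta F_1)$ for all $\theta>0$.

Put $v=mF_1/F_0$, $A=1+w$ and $H=H_f(m)=v/(1+v)^2$. The probability in the statement equals
$$\frac1{1+v/A}-\frac1{1+vA}=\frac{(A-1/A)H}{1+(A+1/A-2)H}\ge\frac{wH}{1+wH}\ge\frac12\min\{1,wH\}.\qquad\square$$

We now choose $m$ at random. A useful function must then match both the scale of the configuration and the value of $m$.

**Lemma 4.** *There is an absolute constant $c_1>0$ with the following property. Let $\epsilon\le c_0$, $d\ge2$ and $K\ge4$. Suppose that $5d^3K^3\le\nu$, and that some integer $R\ge5dK^2$ satisfies $R^{4^d}\le U$. Then for every $k\ge d/2$,*
$$T_k^*\ge\frac k{\epsilon^2}\big(K^{c_1d/k}-1\big).$$
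*Moreover, $T^*\ge c_1d\ln K/\epsilon^2$. Both bounds hold even if all sizes are powers of $R$.*

*Proof.* Take $M=K^2$, so that $\epsilon^2B\ge d^2K$. Choose a random configuration, and independently choose $\ln m$ uniformly from $[\ln K,2\ln K]$. Let $w_0=\sqrt K-1$.

Fix a function $f$ and a number $0\le w\le w_0$. The event $|\Gamma_f-\ln m|<\ln(1+w)$ forces $\Gamma_f\in(\frac12\ln K,4\ln K]$. By three applications of Lemma 1, the latter has probability at most $252/d$. Given $\Gamma_f$, the event has probability at most $2\ln(1+w)/\ln K$ over the choice of $m$. So Lemma 3 gives
$$E[\min\{1,wH_f(m)\}]\le\frac{1008\ln(1+w)}{d\ln K}.$$
For $w>w_0$ we use $\min\{1,wH\}\le(w/w_0)\min\{1,w_0H\}$. Thus for every $f$ and every $w\ge0$,
$$E[\min\{1,wH_f(m)\}]\le\frac{1008}d\Big(\frac{\ln(1+w)}{\ln K}+\frac w{w_0}\Big).\tag{3}$$

Let $c_1=c_0/25000$. Suppose that an estimator with at most $k$ functions has complexity $T$, where $D=\epsilon^2T<k(K^{c_1d/k}-1)$. Since $c_1d/k\le1/2$, convexity of $t\mapsto K^t$ gives $D<2c_1dw_0$. Hence $D^2<4c_1^2d^2K\le c_0\epsilon^2B$, and Lemma 2 applies.

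For each outcome of the coins put $w_j=\epsilon^2t_j$. Then $\sum_jw_j\le D<2c_1dw_0$, and by concavity
$$\sum_j\ln(1+w_j)\le k\ln(1+D/k)<c_1d\ln K .$$
The coins are independent of the configuration and of $m$. Averaging over all three, and using Lemma 2 with (2) and (3), we obtain
$$\frac{c_0}8\le E\Big[\sum_j\min\{1,w_jH_{f_j}(m)\}\Big]\le1008\,(c_1+2c_1)<\frac{c_0}8,$$
a contradiction.

Finally, every estimator of finite complexity uses at most $k$ functions for some $k\ge d/2$, and $k(K^{c_1d/k}-1)\ge c_1d\ln K$. □

### 4.4 Bounds on the Number of Samples

It remains to choose the parameters. Write $L=\ln U/\ln n$, and recall that $\sqrt n\le\nu\le n$. If $L\ge16$, the integer $d_0=\lfloor\log_4L\rfloor$ satisfies
$$d_0\ge2,\qquad\lambda/3\le d_0\le\lambda,\qquad n^{4^{d_0}}\le U .$$

**Theorem 3.** *If $\lambda\le\nu^{1/3-\gamma}$, then $T^*=\Omega(\Lambda/\epsilon^2)$. Moreover, there is a constant $c=c(\gamma)>0$ such that for every $k\ge\lambda$,*
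$$T_k^*\ge\frac k{\epsilon^2}\big(e^{c\Lambda/k}-1\big).$$

*Proof.* It suffices to satisfy the hypotheses of Lemma 4 with $d\ln K=\Omega(\Lambda)$.

Case 1: $L\ge16$. Take $d=d_0$, $K=\nu^\gamma/2$ and $R=n$. Then $5dK^2\le5d^3K^3\le\nu\le R$, and $k\ge\lambda\ge d$. For large $n$ we have $K\ge\max\{4,n^{\gamma/3}\}$, so $d\ln K\ge\gamma\Lambda/9$.

Case 2: $L<16$. Take $d=2$, $K=U^{1/100}$ and $R=\lceil10K^2\rceil$. For large $U$ we have $K\ge4$ and $R^{16}\le U$. For large $n$ we have $5d^3K^3\le40n^{0.48}\le\nu$. Also $k\ge1=d/2$, and $d\ln K=(\ln U)/50\ge\Lambda/50$. □

For $k\le\Lambda$ we have $e^{c\Lambda/k}-1\ge(1-e^{-c})e^{c\Lambda/k}$. Together with Theorem 1, this gives the first two rows of the table.

In Case 1 all sizes are powers of $n$. Taking $U=n^h$ and giving a bucket of size $n^j$ the energy $h-j$ proves the statement about partition functions in Section 1.1.

**Theorem 4.** *With no upper limit on $U$, we have $T^*=\Omega(\min\{\lambda,\nu^{1/3}\}/\epsilon^2)$. In particular, if $\lambda\ge\nu^{1/3}$, every non-adaptive $(\epsilon,1/3)$-estimator needs $\Omega(n^{1/3}/\epsilon^{4/3})$ samples, whatever weight functions it uses.*

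*Proof.* If $L<16$, this follows from Theorem 3. Otherwise apply Lemma 4 with $K=4$, $R=n$ and $d=\min\{d_0,\lfloor(\nu/320)^{1/3}\rfloor\}$. □

With few weight functions, the cube root appears at a much smaller range.

**Theorem 5.** *There is an absolute constant $C$ such that, if $\lambda\ge Ck\ln\ln n$, then*
$$T_k^*=\Omega\Big(\Big(\frac n{k\ln\ln n}\Big)^{1/3}\epsilon^{-4/3}\Big).$$

*Proof.* Let $d=\lceil C'k\ln\ln n\rceil$ for a large constant $C'$, and let $C=4C'$. Then $d\le\lambda/3\le d_0$. Consider an estimator with at most $k$ functions and complexity $T$. Put $D=\epsilon^2T$, $Q=2+D$, $m=M=2Q$ and $R=n$. Suppose that
$$5dM(1+D^2/c_0)\le\nu.\tag{4}$$
Then $R\ge5dM$, $Q\le n$ and $\epsilon^2B\ge1+D^2/c_0$, so Lemma 2 applies.

For $w\le D$, the event $|\Gamma_f-\ln m|<\ln(1+w)$ forces $\ln2<\Gamma_f<\ln(2Q^2)$. This range is covered by $O(\ln\ln n)$ intervals of the form $(a,2a]$. Lemmas 1–3 and (2) now give
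$$\frac{c_0}8\le O\Big(\frac{k\ln\ln n}d\Big),$$
which is false for large $C'$.

So (4) fails, which means that $(2+D)^3=\Omega(\nu/d)$. Since $D=\Omega(1)$ by Theorem 4, we conclude that $D=\Omega((\nu/d)^{1/3})$. □

For constant $\epsilon$ and $\lambda=n^{o(1)}$, Theorem 5 shows that an estimator with at most $\lambda/(C\ln\ln n)$ weight functions needs $n^{1/3-o(1)}$ samples. By Theorem 1, for any fixed $\alpha\in(0,1)$, $\lceil4\lambda/\alpha\rceil$ power functions bring this down to $n^{\alpha+o(1)}$.
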